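\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Strong Convergence of Tikhonov Regularized Second-order plus First-order Primal-dual Dynamical Systems with Arbitrary Constraint Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the primal-dual dynamical system of Sun, Zheng and Teo for separable convex optimization in Hilbert spaces. It has a time scaling $\beta(t)$ and a Tikhonov coefficient $\eps(t)$ that acts only on the primal variables. The known result is that the distance from the primal trajectory to the minimal norm solution has lower limit zero. By means of a max-min energy function, we prove that the whole primal trajectory converges strongly, under conditions on the parameters alone. The position of the trajectory is not restricted, and the constraint operator need not have closed range. For $\beta(t)=t^{r_1}$, $\eps(t)=c/t^{r_2}$ and damping above its least admissible value, convergence is guaranteed exactly when $0<r_2\le r_1+1$. The earlier lower limit result required $1<r_2<r_1$. For operators with closed range we allow more general parameters and improve the rates. Finally, we show that the hypotheses of Sun, Zheng and Teo permit unbounded trajectories, so that some further condition on the parameters is unavoidable.
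\end{abstract}

\section{Introduction}

Let $\mathcal X$ be a real Hilbert space and let $f:\mathcal X\to\mathbb R$ be a smooth convex function that has minimizers. A classical way to single out the minimizer of least norm is to add a vanishing Tikhonov term to Polyak's heavy ball system \cite{P}:
\[
\ddot x(t)+\gamma\dot x(t)+\nabla f(x(t))+\eps(t)x(t)=0 .
\]
Attouch and Czarnecki \cite{AC} prove strong convergence to this minimizer when $\eps$ decreases to zero and is not integrable. For the vanishing damping $\alpha/t$, the study of Tikhonov regularization goes back to Attouch et al.\ \cite{ACR}. Many later results give only a lower limit of the distance to the minimal norm solution. They give a limit under a \emph{ball condition}: the trajectory must eventually stay on one side of the sphere centered at the origin that passes through that solution. For unconstrained problems with power-type coefficients, Li et al.\ \cite{LHX} recently removed this condition, including at the critical exponents.

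We are concerned with the separable problem
\begin{equation}\label{prob}
\min_{x\in\mathcal X,\,y\in\mathcal Y}\ \varPhi(x,y):=f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b .
\end{equation}
Here $\mathcal X,\mathcal Y,\mathcal Z$ are real Hilbert spaces, $f$ and $g$ are convex with Lipschitz continuous gradients, $A:\mathcal X\to\mathcal Z$ and $B:\mathcal Y\to\mathcal Z$ are bounded linear operators, and $b\in\mathcal Z$. Building on the second-order plus first-order system of He et al.\ \cite{HHF}, Sun et al.\ \cite{SZT} propose
\begin{equation}\label{sys}
\begin{cases}
\ddot x+\gamma\dot x+\beta(t)\big(\nabla f(x)+A^\top\lambda+A^\top(Ax+By-b)+\eps(t)x\big)=0,\\
\ddot y+\gamma\dot y+\beta(t)\big(\nabla g(y)+B^\top\lambda+B^\top(Ax+By-b)+\eps(t)y\big)=0,\\
\dot\lambda-\beta(t)\big(A(x+\delta\dot x)+B(y+\delta\dot y)-b\big)=0 .
\end{cases}
\end{equation}
Throughout, $\gamma,\delta>0$, the functions $\beta,\eps$ are positive and $C^1$ on $[t_0,+\infty)$ with $t_0>0$, and, as in \cite{SZT},
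\begin{equation}\label{standing}
\gamma\delta\ge1,\qquad 0\le\dot\beta\le\beta/\delta,\qquad \dot\eps\le0,\qquad\lim_{t\to+\infty}\eps(t)=0 .
\end{equation}
Let $\bar z$ be the minimal norm solution of \eqref{prob}. Theorem 5.1 of \cite{SZT} states that
\begin{equation}\label{old}
\int_{t_0}^{+\infty}\eps(t)\,dt<+\infty\quad\text{and}\quad\beta(t)\eps(t)\to+\infty
\end{equation}
imply $\liminf_{t\to+\infty}\|(x(t),y(t))-\bar z\|=0$, and that this is a limit if the ball condition holds. Results of the same form for related systems appear in \cite{LHHX,LXHZ,ZHF1}.

We know of two ways in which the ball condition has been avoided for primal-dual systems. The first is to regularize the multiplier as well, as in \cite{BCNR,MLX,ZHF2}. This changes the system and makes the underlying operator strongly monotone. The second is due to Li and Xiao \cite{LX}, whose work is the closest to ours. They regularize only the primal variable, in a system with damping proportional to $\sqrt{\eps(t)}$, and obtain convergence with $o(\eps(t))$ rates in \emph{finite-dimensional} spaces.

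In finite dimension the constraint operator has closed range, so the primal equation controls the multiplier. This control is lost for general operators, for instance for compact operators of infinite rank. The multiplier can then accumulate energy and later return it to the primal variables, as Example \ref{ex2} shows. We are not aware of a ball-free strong convergence theorem for inertial systems that covers such operators with an unregularized multiplier. Our contributions are the following.
\begin{itemize}
\item[(i)] We prove that $(x(t),y(t))\to\bar z$ strongly for arbitrary $A$ and $B$, under regularity conditions on $\beta$ and $\eps$ (Theorem \ref{main}). For $\beta=t^{r_1}$, $\eps=c/t^{r_2}$ and $\gamma\delta>1$, this gives the exact range $0<r_2\le r_1+1$. All power-type parameters allowed by \eqref{old} are covered, also when $\gamma\delta=1$ (Corollary \ref{power}).
\item[(ii)] We show that the lower limit statement needs only $\int_{t_0}^{+\infty}\beta\eps=+\infty$ in place of \eqref{old}. This condition is necessary whenever the solution is not unique (Theorem \ref{mean} and Proposition \ref{nec}).
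\item[(iii)] If the constraint operator has closed range, the same integral condition gives strong convergence whenever $\gamma\delta>1$ and $\beta\eps$ is bounded or nondecreasing. If also $\beta\eps\to+\infty$, the primal-dual gap, the objective error and the feasibility measure are $o(\eps(t))$ (Theorem \ref{closed}).
\item[(iv)] We construct an unbounded trajectory under \eqref{standing} and \eqref{old}. Thus the ball condition cannot simply be deleted from \cite[Theorem 5.1]{SZT} (Example \ref{ex1}).
\end{itemize}

Section 2 fixes the notation and collects three lemmas. Section 3 contains the estimates that follow from the usual energy. Section 4 introduces the max-min energy and proves the strong convergence results. Section 5 presents the counterexamples, and Section 6 lists what remains open.

\section{Preliminaries}

Write $z=(x,y)$ and $Kz=Ax+By$. The augmented Lagrangian of \eqref{prob} is
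\[
\mathcal L(z,\lambda)=\varPhi(z)+\ip{\lambda}{Kz-b}+\tfrac12\|Kz-b\|^2 .
\]
As in \cite{SZT}, we assume that it has a saddle point. Then the solution set $S$ is nonempty, closed and convex, and $\bar z=\operatorname{proj}_S0$ has a multiplier $\bar\lambda$, that is, $\nabla\varPhi(\bar z)+K^\top\bar\lambda=0$. The vector field of \eqref{sys} is globally Lipschitz in the state, uniformly on compact time intervals. Hence data prescribed at any time determine a unique solution on $[t_0,+\infty)$; see \cite[Theorem 3.1]{SZT}.

For $v\in\mathcal X\times\mathcal Y$ and $\nu\in\mathcal Z$, set
\begin{gather*}
\psi(v)=\mathcal L(\bar z+v,\bar\lambda)-\mathcal L(\bar z,\bar\lambda),\qquad q(v)=\ip{\bar z}{v}+\tfrac12\|v\|^2,\\
\varphi_t(v)=\psi(v)+\eps(t)q(v),\qquad L_t(v,\nu)=\varphi_t(v)+\ip{\nu}{Kv}.
\end{gather*}
The function $\psi-\frac12\|K\cdot\|^2$ is convex and nonnegative, and $\psi(v)=0$ if and only if $\bar z+v\in S$. Moreover,
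\begin{equation}\label{obj}
|\varPhi(\bar z+v)-\varPhi(\bar z)|\le\psi(v)+\|\bar\lambda\|\|Kv\| .
\end{equation}
We write $\nabla L_t$ for the gradient in the first argument. With $u=z-\bar z$ and $\mu=\lambda-\bar\lambda$, system \eqref{sys} reads
\begin{equation}\label{sys2}
\ddot u+\gamma\dot u+\beta\nabla L_t(u,\mu)=0,\qquad\dot\mu=\beta K(u+\delta\dot u).
\end{equation}

We shall use the functions
\[
a=\beta\eps,\qquad\Gamma(t)=\int_{t_0}^ta(s)\,ds,\qquad\sigma=\frac{\dot\beta}{\beta}-\frac{\dot\eps}{\eps}\ge0,
\]
and the following two regularity conditions:
\begin{itemize}
\item[(H1)] $\Gamma(t)\to+\infty$ and $\sigma=\mathcal O(a/\Gamma)$.
\item[(H2)] $\frac{d}{dt}(1/\eps)=k\beta$ for a constant $k>0$, and $\dot\beta/\beta=\mathcal O(1/t)$.
\end{itemize}
For $\beta=t^{r_1}$ and $\eps=c/t^{r_2}$, they mean $r_2<r_1+1$ and $r_2=r_1+1$, respectively.

The letter $C$ denotes a positive constant, independent of time, that may change from line to line. The symbol $o(r(t))$ denotes a quantity bounded in absolute value by $\chi(t)r(t)$ with $\chi(t)\to0$. We write $r\asymp r'$ if $r=\mathcal O(r')$ and $r'=\mathcal O(r)$.

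The first lemma is a uniform version of the weak compactness argument that is standard in Tikhonov regularization; compare \cite{AC,CPS,LHX}.

\begin{lemma}\label{tik}
For every $\eta>0$ there is $\tau_\eta>0$ such that $q(v)+\tau_\eta\psi(v)+\eta\ge\frac14\|v\|^2$ for all $v$. Consequently, there is a function $\omega\ge0$ with $\omega(t)\to0$ such that
\begin{equation}\label{omega}
\varphi_t(v)\ge\tfrac12\psi(v)+\tfrac14\eps(t)\|v\|^2-\omega(t)\eps(t)\qquad\text{for all }v .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are $v_j$ with $\ip{\bar z}{v_j}+\frac14\|v_j\|^2+j\psi(v_j)<-\eta$. Then $(v_j)$ is bounded and $\psi(v_j)\to0$. A weak cluster point $v$ satisfies $\bar z+v\in S$ and $\ip{\bar z}{v}\le-\eta$, which contradicts $\bar z=\operatorname{proj}_S0$. Now let
\[
\omega(t)=\sup_v\Big\{\tfrac14\|v\|^2-q(v)-\frac{\psi(v)}{2\eps(t)}\Big\}\in[0,\|\bar z\|^2].
\]
Then \eqref{omega} holds, and $\omega(t)\le\eta$ as soon as $2\tau_\eta\eps(t)\le1$.
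\end{proof}

\begin{lemma}\label{par}
\begin{enumerate}
\item[\rm(i)] If $\Gamma\to+\infty$, then $1+a=\mathcal O(\Gamma)$ and $\int_{t_0}^{+\infty}\frac{a}{1+a}=+\infty$.
\item[\rm(ii)] Under {\rm(H2)}, $a\asymp1/t$, $\Gamma\asymp\ln t$, $\sigma=\mathcal O(1/t)$ and $\eps(t/2)=\mathcal O(\eps(t))$.
\item[\rm(iii)] Under {\rm(H1)} or {\rm(H2)}, $\sigma^2\Gamma=\mathcal O(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{standing}, $\dot a\le a/\delta$, so $a\le a(t_0)+\Gamma/\delta$. The divergence of the integral is clear if $a\le1$ eventually. Otherwise $a(t_j)\ge1$ for some $t_j\to+\infty$, and then $a\ge1/e$ on each interval $[t_j-\delta,t_j]$.

(ii) We have $\beta(t/2)\asymp\beta(t)$, so $1/\eps=1/\eps(t_0)+k\int_{t_0}^t\beta\asymp t\beta$. The remaining claims follow from this and $-\dot\eps/\eps=ka$.

(iii) This follows from (i) under (H1), and from (ii) under (H2).
\end{proof}

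\begin{lemma}\label{avg}
Suppose that $\dot\zeta=r(t)(v-\zeta)$ on $[T,+\infty)$, where $r\ge0$ and $v$ are continuous. Then $\|\zeta(t)\|\le\max\{\|\zeta(T)\|,\max_{[T,t]}\|v\|\}$.
\end{lemma}

\begin{proof}
Variation of constants expresses $\zeta(t)$ as an average of $\zeta(T)$ and the values of $v$ on $[T,t]$.
\end{proof}

\section{Asymptotic Properties of the Dynamical System (\ref{sys})}

We start from the energy of \cite{HHF,SZT}, written with an arbitrary anchor $(p,\nu)$:
\[
W(t,p,\nu)=\beta L_t(u,\nu)+\frac12\|\dot u\|^2+\frac1\delta\ip{\dot u}{u-p}+\frac{\gamma}{2\delta}\|u-p\|^2+\frac1{2\delta}\|\mu-\nu\|^2 .
\]
Differentiate with $(p,\nu)$ fixed, and use \eqref{sys2} with $\nabla L_t(u,\mu)=\nabla L_t(u,\nu)+K^\top(\mu-\nu)$. This gives
\begin{equation}\label{dW}
\begin{split}
\partial_tW={}&\dot\beta L_t(u,\nu)+\beta\dot\eps\,q(u)-\Big(\gamma-\frac1\delta\Big)\|\dot u\|^2\\
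&-\frac\beta\delta\ip{\nabla L_t(u,\nu)}{u-p}+\frac\beta\delta\ip{\mu-\nu}{Kp}.
\end{split}
\end{equation}
In particular, consider
\begin{equation}\label{E}
E(t):=W(t,0,0)=\beta\varphi_t(u)+\frac12\Big\|\dot u+\frac u\delta\Big\|^2+\frac{\gamma\delta-1}{2\delta^2}\|u\|^2+\frac1{2\delta}\|\mu\|^2 .
\end{equation}
Convexity gives $\ip{\nabla\varphi_t(u)}{u}\ge\varphi_t(u)+\frac\eps2\|u\|^2+\frac12\|Ku\|^2$. Therefore
\begin{equation}\label{dE}
\dot E\le-\Big(\frac\beta\delta-\dot\beta\Big)\varphi_t(u)+\beta\dot\eps\,q(u)-D_0,
\end{equation}
where $D_0:=(\gamma-\frac1\delta)\|\dot u\|^2+\frac{a}{2\delta}\|u\|^2+\frac{\beta}{2\delta}\|Ku\|^2$.

Following the idea of \cite{HHF2}, we also integrate the dual equation. The function $\xi:=\mu-\delta\beta Ku$ satisfies
\begin{equation}\label{xi}
\dot\xi=(\beta-\delta\dot\beta)Ku=\Big(\frac1\delta-\frac{\dot\beta}\beta\Big)(\mu-\xi).
\end{equation}

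\begin{theorem}\label{mean}
Suppose that $\int_{t_0}^{+\infty}\beta\eps=+\infty$. Then every solution of \eqref{sys} has the following properties.
\begin{enumerate}
\item[\rm(i)] $\beta\psi(u)+(1+a)\|u\|^2+\|\dot u\|^2+\|\mu\|^2+\beta^2\|Ku\|^2=o(\Gamma)$.
\item[\rm(ii)] $\int_{t_0}^ta\|u\|^2=o(\Gamma(t))$. In particular, $\liminf_{t\to+\infty}\|z(t)-\bar z\|=0$.
\item[\rm(iii)] If $\gamma\delta>1$ and $\sigma^2\Gamma=\mathcal O(a)$, then $\int_{t_0}^t\beta^2\|Ku\|^2=o(\Gamma(t))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta>0$, choose $T$ with $2\tau_\eta\eps(T)\le1$, and set $E_\eta=E+\eta a$. For $t\ge T$, Lemma \ref{tik} gives
\begin{equation}\label{Pi}
E_\eta\ge\Pi:=\beta(\varphi_t(u)+\eta\eps)\ge\tfrac12\beta\psi(u)+\tfrac14a\|u\|^2 .
\end{equation}
By \eqref{dE} and $q(u)+\eta\ge-\tau_\eta\psi(u)$,
\begin{equation}\label{dEeta}
\begin{split}
\dot E_\eta&\le-\Big(\frac1\delta-\frac{\dot\beta}\beta\Big)\Pi+\beta\dot\eps\,(q(u)+\eta)+\frac{\eta a}\delta-D_0\\
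&\le2\tau_\eta|\dot\eps|E_\eta+\frac{\eta a}\delta-D_0 .
\end{split}
\end{equation}
Multiplying by $e^{2\tau_\eta\eps(t)}\in[1,e]$ and integrating, we obtain
\[
E_\eta(t)+\int_T^tD_0\le eE_\eta(T)+\frac{e\eta}{\delta}\Gamma(t).
\]
Since $\eta$ is arbitrary, \eqref{E} and \eqref{Pi} yield
\[
\beta\psi(u)+a\|u\|^2+\|u+\delta\dot u\|^2+\|\mu\|^2+\int_{t_0}^tD_0=o(\Gamma).
\]
This proves (ii). Apply Lemma \ref{avg} to $\dot u=\frac1\delta((u+\delta\dot u)-u)$ and to \eqref{xi}. It gives $\|u\|^2+\|\xi\|^2=o(\Gamma)$, and (i) follows.

For (iii), let $J=\ip{u}{\dot u}+\frac\gamma2\|u\|^2+\frac12\|\xi\|^2$, which is $o(\Gamma)$. By \eqref{sys2}, \eqref{xi} and \eqref{omega},
\begin{align*}
\dot J&=\|\dot u\|^2-\beta\ip{\nabla\varphi_t(u)}{u}-\delta\beta^2\|Ku\|^2-\delta\dot\beta\ip{\xi}{Ku}\\
&\le\|\dot u\|^2+\omega a-\frac\delta2\beta^2\|Ku\|^2+\frac\delta2\sigma^2\|\xi\|^2 .
\end{align*}
Here $\sigma^2\|\xi\|^2=o(a)$, and $\int_{t_0}^t\|\dot u\|^2=o(\Gamma)$ because $\gamma\delta>1$. Integration gives (iii).
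\end{proof}

The integral condition cannot be weakened.

\begin{proposition}\label{nec}
Suppose that $\int_{t_0}^{+\infty}\beta\eps<+\infty$ and $S\ne\{\bar z\}$. Then some solution of \eqref{sys} satisfies $\liminf_{t\to+\infty}\|z(t)-\bar z\|>0$.
\end{proposition}

\begin{proof}
Take $\tilde z\in S$ with $p:=\tilde z-\bar z\ne0$, and set $G=W(t,p,0)+\frac a2\|\bar z\|^2$. Then $G\ge\frac1{2\delta^2}\|u-p+\delta\dot u\|^2$. Since $Kp=0$ and $\psi(p)=0$, \eqref{dW} and convexity give
\[
\dot G\le\Big(\dot\beta-\frac\beta\delta\Big)\psi(u)+\frac12\Big(\dot a-\frac a\delta\Big)\|z\|^2+\frac a{2\delta}\|\tilde z\|^2\le\frac a{2\delta}\|\tilde z\|^2 .
\]
Consider the solution with $(z,\dot z,\lambda)(T)=(\tilde z,0,\bar\lambda)$, for which $G(T)=\frac12a(T)\|\tilde z\|^2$. We can choose $T$ with $a(T)+\int_T^{+\infty}a$ so small that $\|u-p+\delta\dot u\|\le\frac12\|p\|$ on $[T,+\infty)$. By Lemma \ref{avg}, $\|u-p\|\le\frac12\|p\|$ there, and so $\|u\|\ge\frac12\|p\|$.
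\end{proof}

\section{Strong Convergence Results}

Our main theorem concerns three situations:
\begin{itemize}
\item[] \textbf{Case I:} $\gamma\delta>1$ and (H1) holds.
\item[] \textbf{Case II:} $\gamma\delta=1$, (H1) holds, and $\dot a\ge c_0a^2/\Gamma$ for some $c_0>0$ and all large $t$.
\item[] \textbf{Case III:} $\gamma\delta>1$ and (H2) holds.
\end{itemize}
Until the end of the proof of Theorem \ref{main}, we assume that one of them occurs and that $t$ is sufficiently large. In Case II, $\frac d{dt}\ln a\ge c_0\frac{d}{dt}\ln\Gamma$, so $a\to+\infty$.

The energy $E$ contains $\|\mu\|^2$, for which \eqref{dE} provides no dissipation. We therefore let the current state choose the anchor, by minimizing over $\nu$ and maximizing over $p$. The construction is related in spirit to the smoothed gap of \cite{TFC}, to the sum of primal and dual gaps in \cite{HL}, and to the moving anchors used for last-iterate bounds in \cite{SZ,ZG}.

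Let $\kappa=4+16\gamma/\delta$, so that $\kappa\ge16/\delta^2$. Define
\[
H=\kappa\Big(\beta+\frac1\eps\Big),\quad h=H-\beta,\quad M=H\eps=\kappa(1+a),\quad\theta=\frac\beta H=\frac aM,\quad m=\frac\gamma\delta-\frac\theta{\delta^2}.
\]
Put $n=0$ in Cases I and II, put $n=\kappa k$ in Case III, and let $\Lambda=1+\delta n$. Since $a\to0$ in Case III, we have in every case
\begin{equation}\label{small}
\theta\le\min\Big\{\frac a\kappa,\frac1{4\Lambda}\Big\},\qquad0<m\le\frac\gamma\delta\le\frac M{16}.
\end{equation}
The new energy function is $V(t)=\max_p\min_\nu F(t,p,\nu)$, where
\begin{equation}\label{F}
F(t,p,\nu)=W(t,p,\nu)-HL_t(p,\nu)-\frac\theta{2\delta^2}\|u-p\|^2+\frac{\delta\beta H}2\|Kp\|^2+\frac n2\|\nu\|^2 .
\end{equation}
With $w=HKp-\beta Ku$, the minimum over $\nu$ is attained at $\nu=(\mu+\delta w)/\Lambda$ and equals
\begin{equation}\label{Theta}
\begin{split}
\Theta(t,p)={}&\beta\varphi_t(u)-H\varphi_t(p)+\frac12\|\dot u\|^2+\frac1\delta\ip{\dot u}{u-p}+\frac m2\|u-p\|^2\\
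&+\frac{\delta\beta H}2\|Kp\|^2+\frac1{2\delta}\|\mu\|^2-\frac1{2\delta\Lambda}\|\mu+\delta w\|^2 .
\end{split}
\end{equation}
The coefficient of $\|Kp\|^2$ in the second line is $\frac{\delta H^2}2(\theta-\frac1\Lambda)\le0$, and $H\varphi_t$ is $M$-strongly convex. By \eqref{small}, $\Theta(t,\cdot)$ is $\frac M2$-strongly concave, so it has a unique maximizer.

From now on $p=p(t)$ denotes this maximizer, $w$ and $\nu$ denote the corresponding vectors, and $d=u-p$. The optimality conditions are
\begin{equation}\label{opt}
\nabla L_t(p,\nu)=\delta\beta K^\top Kp-\frac1H\Big(\frac{\dot u}\delta+md\Big),\qquad\mu-\nu=\delta(n\nu-w).
\end{equation}
We also set
\begin{align}
\Delta&:=\beta\big(\varphi_t(u)-\varphi_t(p)-\ip{\nabla\varphi_t(p)}{d}\big)\ge\tfrac12a\|d\|^2,\notag\\
N&:=\beta\ip{\nabla L_t(p,\nu)}{d}=\delta\beta^2\ip{Kp}{Kd}-\frac\theta\delta\ip{\dot u}{d}-\theta m\|d\|^2,\label{N}\\
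D&:=(\gamma\delta-1)\|\dot u\|^2+\Delta+\beta H\|Kp\|^2 .\notag
\end{align}
These quantities satisfy
\begin{equation}\label{gap}
\beta\big(L_t(u,\nu)-L_t(p,\nu)\big)=\Delta+N
\end{equation}
and
\begin{equation}\label{Dbounds}
\theta\|d\|^2\le a\|d\|^2\le2D,\qquad\beta^2\|Kp\|^2\le D,\qquad H^2\|Kp\|^2\le D/\theta .
\end{equation}

\begin{proposition}\label{size}
There is $c_1>0$ such that
\begin{equation}\label{lower}
V\ge c_1\big(M\|u\|^2+M\|p\|^2+\|\dot u\|^2+\theta\beta^2\|Ku\|^2+n\|\mu\|^2\big).
\end{equation}
Moreover,
\begin{equation}\label{crude}
H\psi(p)+M\|p\|^2+H^2\|Kp\|^2+\|\nu\|^2+D=o(\Gamma).
\end{equation}
\end{proposition}

\begin{proof}
Strong concavity gives $V\ge\Theta(t,\theta u)+\frac M4\|p-\theta u\|^2$. At the point $\theta u$, the vector $w$ in \eqref{Theta} vanishes. Strong convexity and $\varphi_t(0)=0$ give
\[
H\varphi_t(\theta u)\le\beta\varphi_t(u)-\tfrac12a(1-\theta)\|u\|^2 .
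\]
Since $\theta\le\frac14$ and $\theta/\delta^2\le a/16$, it follows that
\[
\Theta(t,\theta u)\ge\Big(\frac a4+\frac{\gamma\delta-1}{4\delta^2}\Big)\|u\|^2+\frac12\Big\|\dot u+\frac{1-\theta}\delta u\Big\|^2+\frac{\delta\theta\beta^2}2\|Ku\|^2+\frac n{2\Lambda}\|\mu\|^2 .
\]
The first coefficient is at least a positive multiple of $M$, because $\gamma\delta>1$ or $a\to+\infty$. This proves \eqref{lower}.

Next we bound \eqref{Theta} from above. By Theorem \ref{mean}(i) and $M=\mathcal O(\Gamma)$, both $\beta\varphi_t(u)$ and $\omega M$ are $o(\Gamma)$. By \eqref{small},
\begin{gather*}
\frac1\delta\ip{\dot u}{u-p}+\frac m2\|u-p\|^2\le\frac M8\|p\|^2+o(\Gamma),\\
\frac{\delta\beta H}2\|Kp\|^2=\frac{\delta\theta}2\|w+\beta Ku\|^2\le\frac\delta{4\Lambda}\|w\|^2+o(\Gamma).
\end{gather*}
Applying \eqref{omega} to $\varphi_t(p)$ and Young's inequality to $\ip\mu w$, we arrive at
\[
0\le V\le-\frac H2\psi(p)-\frac M8\|p\|^2-\frac\delta{8\Lambda}\|w\|^2+o(\Gamma).
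\]
Hence the first four terms of \eqref{crude} are $o(\Gamma)$. The same then holds for $\beta\varphi_t(p)$, $\beta\ip\nu{Kd}$ and $N$. By \eqref{gap}, it holds for $\Delta$, and thus for $D$.
\end{proof}

\begin{proposition}\label{decay}
The function $V$ is continuously differentiable, and there is $c_2>0$ such that
\begin{equation}\label{dV}
\dot V\le-2c_2D+(n\beta-\dot h)\ip\nu{Kp}-\dot h\,\psi(p)-(\kappa-1)\dot a\,q(p)+o(\sigma^2\Gamma+\sigma a).
\end{equation}
\end{proposition}

\begin{proof}
We use the standard envelope argument. By strong concavity, $\|p(t')-p(t)\|\le\frac2\kappa\|\nabla_p\Theta(t',p(t))\|$, and the right side tends to $0$ as $t'\to t$. Also,
\[
\Theta(t',p(t))-\Theta(t,p(t))\le V(t')-V(t)\le\Theta(t',p(t'))-\Theta(t,p(t')).
\]
As $\partial_t\Theta$ is jointly continuous, $V$ is $C^1$ and $\dot V=\partial_t\Theta(t,p)=\partial_tF(t,p,\nu)$.

By \eqref{N} and \eqref{opt}, the last two terms of \eqref{dW} are
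\begin{align*}
-\frac\beta\delta\ip{\nabla L_t(u,\nu)}{d}&=-\frac\beta\delta\ip{\nabla\varphi_t(u)-\nabla\varphi_t(p)}{d}-\beta^2\ip{Kp}{Kd}+\frac\theta{\delta^2}\ip{\dot u}{d}+\frac{\theta m}\delta\|d\|^2,\\
\frac\beta\delta\ip{\mu-\nu}{Kp}&=n\beta\ip\nu{Kp}-\beta h\|Kp\|^2+\beta^2\ip{Kp}{Kd}.
\end{align*}
The terms in $\ip{Kp}{Kd}$ cancel. The term in $\ip{\dot u}d$ cancels when the third term of \eqref{F} is differentiated. Using \eqref{gap} and $h\eps=(\kappa-1)a+\kappa$, we obtain the identity
\begin{equation}\label{exact}
\begin{split}
\dot V={}&-\Big(\gamma-\frac1\delta\Big)\|\dot u\|^2-\frac\beta\delta\ip{\nabla\varphi_t(u)-\nabla\varphi_t(p)}{d}+\frac{\theta m}\delta\|d\|^2-\beta h\|Kp\|^2\\
&+(n\beta-\dot h)\ip\nu{Kp}-\dot h\,\psi(p)-(\kappa-1)\dot a\,q(p)+R,
\end{split}
\end{equation}
where
\[
R=\frac{\dot\beta}\beta(\Delta+N)+\beta\dot\eps\,\big(q(u)-q(p)\big)-\frac{\dot\theta}{2\delta^2}\|d\|^2+\frac\delta2(\dot\beta H+\beta\dot H)\|Kp\|^2 .
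\]
We have $\beta\ip{\nabla\varphi_t(u)-\nabla\varphi_t(p)}{d}\ge\Delta$, $\theta m\|d\|^2\le\frac a{16}\|d\|^2\le\frac18\Delta$ and $h\ge\frac34H$. So the first line of \eqref{exact} is at most $-3c_2D$ for some $c_2>0$.

It remains to estimate $R$. Each of $\dot\beta/\beta$, $|\dot\eps|/\eps$, $\dot H/H$ and $|\dot\theta|/\theta$ lies in $[0,\sigma]$, and $q(u)-q(p)=\ip{\bar z}d+\frac12\ip{u+p}{d}$. Thus
\[
|R|\le C\sigma\big(D+|N|+a\|u+p\|\|d\|+a\|d\|\big).
\]
By Theorem \ref{mean}(i), \eqref{Dbounds} and \eqref{crude}, each of the first three terms in parentheses is $o(\sqrt\Gamma)\sqrt D$. For the last one, let $\chi=(D/\Gamma)^{1/4}$, which tends to $0$. If $\chi=0$, then $d=0$. Otherwise,
\[
a\|d\|\le\chi a+\frac{a\|d\|^2}\chi\le\chi a+2\chi\sqrt{\Gamma D}.
\]
Consequently $|R|\le o(\sigma\sqrt\Gamma)\sqrt D+o(\sigma a)\le c_2D+o(\sigma^2\Gamma+\sigma a)$.
\end{proof}

We can now prove the main result.

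\begin{theorem}\label{main}
Let $A$ and $B$ be arbitrary bounded linear operators, and let \eqref{standing} hold. Suppose that either
\begin{enumerate}
\item[\rm(a)] $\gamma\delta>1$, and {\rm(H1)} or {\rm(H2)} holds; or
\item[\rm(b)] $\gamma\delta=1$, {\rm(H1)} holds, and $\liminf_{t\to+\infty}\dot a\,\Gamma/a^2>0$.
\end{enumerate}
Then every solution of \eqref{sys} satisfies
\[
\lim_{t\to+\infty}\|(x(t),y(t))-\operatorname{proj}_S0\|=0 .
\]
If, in addition, $\liminf_{t\to+\infty}\beta(t)\eps(t)>0$, then $\|Ax(t)+By(t)-b\|=o\big(\sqrt{\eps(t)/\beta(t)}\big)$.
\end{theorem}

\begin{proof}
In Cases I and II we prove that $V=o(M)$. By \eqref{lower}, this gives $u\to0$. It also gives the last assertion, because $\liminf a>0$ excludes Case III and implies $\theta\asymp1$ and $M\asymp a$.

In these two cases $n=0$ and $\sigma=\mathcal O(\rho)$, where $\rho:=a/\Gamma$. Hence $\sigma^2\Gamma+\sigma a=\mathcal O(\rho M)$. Since $0\le\dot h\le\sigma H$, \eqref{Dbounds} and \eqref{crude} give
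\[
|\dot h\ip\nu{Kp}|\le\sigma\|\nu\|\sqrt{D/\theta}\le c_2D+C\rho^2\|\nu\|^2\frac Ma=c_2D+o(\rho M).
\]
So \eqref{dV} becomes
\begin{equation}\label{dV1}
\dot V\le-c_2D-\dot h\,\psi(p)-(\kappa-1)\dot a\,q(p)+o(\rho M).
\end{equation}

\textbf{Case I.} By \eqref{F}, \eqref{opt} and \eqref{gap},
\[
V=\Delta+N-hL_t(p,\nu)+\frac12\|\dot u\|^2+\frac1\delta\ip{\dot u}d+\frac m2\|d\|^2+\frac\delta2\|w\|^2+\frac{\delta\beta H}2\|Kp\|^2 .
\]
Let $Y=D+\|d\|^2+H^2\|Kp\|^2$. By \eqref{omega}, $-hL_t(p,\nu)\le\omega M+\|\nu\|\sqrt Y$. Since $\gamma\delta>1$, all other terms are at most $C(Y+\beta^2\|Ku\|^2)$. As $Y+\|\nu\|^2=o(\Gamma)$, we get
\[
V\le o(\sqrt{\Gamma Y})+o(M)+C\beta^2\|Ku\|^2 .
\]
By \eqref{Dbounds}, $\Gamma Y\le C\Gamma D/\theta=CMD/\rho$. Young's inequality now yields
\begin{equation}\label{upper}
\rho V\le o(D)+o(\rho M)+C\rho\beta^2\|Ku\|^2 .
\end{equation}
Fix $\eta>0$. We have $|\dot M|=\kappa|\dot a|\le C\rho M$ and $|q(p)|\le\|\bar z\|\|p\|+\frac12\|p\|^2$. Thus \eqref{lower} gives
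\[
(\kappa-1)|\dot a\,q(p)|\le\eta\rho M+C_\eta\rho V .
\]
Using first \eqref{dV1} and then \eqref{upper}, we find for all large $t$ that
\begin{align*}
\frac d{dt}\Big(\frac{\Gamma V}M\Big)&=\frac\Gamma M\Big(\dot V+\rho V-\frac{\dot M}MV\Big)\\
&\le\frac\Gamma M\big(-c_2D+2\eta\rho M+C_\eta\rho V\big)\le3\eta a+C_\eta\beta^2\|Ku\|^2 .
\end{align*}
Integrate, divide by $\Gamma$, and apply Theorem \ref{mean}(iii), whose hypothesis holds by Lemma \ref{par}(iii). The result is $\limsup V/M\le3\eta$. Hence $V=o(M)$.

\textbf{Case II.} Here $\dot a>0$, $a\to+\infty$ and $\rho M=\mathcal O(\dot a)$. Moreover, $\eps\dot h\ge(\kappa-1)\eps\dot\beta\ge(\kappa-1)\dot a$. By \eqref{omega},
\[
-\dot h\,\psi(p)-(\kappa-1)\dot a\,q(p)\le-(\kappa-1)\frac{\dot a}\eps\varphi_t(p)\le(\kappa-1)\omega\dot a .
\]
Thus \eqref{dV1} gives $\dot V\le o(\dot a)$, and so $V=o(a)=o(M)$.

\textbf{Case III.} Now $V$ dominates a multiple of $\|\mu\|^2$, and we do not claim that it tends to zero. We show instead that the multiplier cannot return its energy to the primal variable.

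We have $\dot h=(\kappa-1)\dot\beta+n\beta$ and $|\dot\beta\ip\nu{Kp}|\le\sigma\|\nu\|\sqrt D$. Also $|\dot a\,q(p)|=\mathcal O(\sigma a\Gamma)$ by \eqref{crude}. Hence \eqref{dV} and Lemma \ref{par}(ii) give
\[
\dot V\le-c_2D-n\beta\psi(p)+\mathcal O(t^{-2}\ln t).
\]
Since $V\ge0$, the function $V$ has a finite limit and $D+\beta\psi(p)$ is integrable. By \eqref{lower}, $u$, $p$, $\dot u$ and $\mu$ are bounded.

\emph{Step 1: a good time in each interval $[T/2,T]$.} By integrability and Theorem \ref{mean}(iii), the mean value of $tD+t\beta\psi(p)+\beta^2\|Ku\|^2$ over $[T/2,T]$ tends to $0$ as $T\to+\infty$. Let $s=s(T)$ minimize this function on $[T/2,T]$. In this step, all functions are evaluated at $s$ and $T\to+\infty$.

Since $\theta\asymp a\asymp1/s$, \eqref{N} and \eqref{Dbounds} show that
\[
\dot u,\quad d,\quad HKp,\quad\beta Ku,\quad w,\quad H\psi(p),\quad\Delta,\quad N
\]
all tend to $0$. Put $\tilde\nu=\nu-\delta\beta Kp$, so that $\tilde\nu=\mu(s)/\Lambda+o(1)$. As $H\asymp1/\eps$, \eqref{opt} gives $\|\nabla L_s(p,\tilde\nu)\|=o(\eps(s))$, and \eqref{omega} gives $L_s(p,\tilde\nu)\ge-o(\eps(s))$. By strong convexity,
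\begin{equation}\label{cert}
L_s(v,\tilde\nu)\ge\tfrac14\eps(s)\|v-p(s)\|^2-o(\eps(s))\qquad\text{uniformly in }v .
\end{equation}
Taking $v=0$ shows that $p(s)\to0$, and hence $u(s)\to0$. Then $H\varphi_s(p)\to0$, and $\beta\varphi_s(u)\to0$ by \eqref{gap}. From \eqref{Theta} and \eqref{E},
\[
V(s)=\frac n{2\Lambda}\|\mu(s)\|^2+o(1),\qquad E(s)=\frac1{2\delta}\|\mu(s)\|^2+o(1).
\]
Since $V$ converges and $n>0$, $\|\mu(s(T))\|$ has a limit $\ell$, and $E(s(T))\to\ell^2/(2\delta)$.

\emph{Step 2: convergence of $E$.} By \eqref{dE}, \eqref{omega} and the boundedness of $u$,
\[
\dot E\le-\frac{\beta}{4\delta}\psi(u)-\frac a{2\delta}\|u\|^2+o(1/t).
\]
Integration over $[s(T),T]$ and $[T,s(2T)]$ gives $E(s(2T))-o(1)\le E(T)\le E(s(T))+o(1)$. Thus $E(T)\to\ell^2/(2\delta)$. Integration over $[T/2,T]$ then gives
\begin{equation}\label{window}
\int_{T/2}^T\big(\beta\psi(u)+a\|u\|^2\big)\,dt\to0 .
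\end{equation}

\emph{Step 3: a lower bound for $\|\mu(T)\|$.} Take $v=u(t)$ in \eqref{cert}. Since $u$ is bounded and $\eps(s)\le C\eps(T)$, we have, uniformly for $t\in[s,T]$,
\[
\beta(t)\ip{\tilde\nu}{Ku(t)}\ge-\beta(t)\psi(u(t))-Ca(t)\|u(t)\|-o(a(t)).
\]
The integral of the right side over $[s,T]$ tends to $0$, by \eqref{window}, the bound $\int_{T/2}^Ta\le C$ and the Cauchy--Schwarz inequality. On the other hand, \eqref{xi} gives
\[
\mu(T)=\xi(s)+\int_s^T(\beta-\delta\dot\beta)Ku\,dt+\delta\beta(T)Ku(T),
\]
where $0\le\beta-\delta\dot\beta\le\beta$ and $\xi(s)=\mu(s)+o(1)$. Taking the inner product with $\Lambda\tilde\nu=\mu(s)+o(1)$, we get
\[
\ip{\mu(s)}{\mu(T)}\ge\ell^2-\delta\Lambda\beta(T)\psi(u(T))-o(1).
\]
Therefore
\[
\|\mu(T)\|^2\ge2\ip{\mu(s)}{\mu(T)}-\|\mu(s)\|^2\ge\ell^2-2\delta\Lambda\beta(T)\psi(u(T))-o(1).
\]
Insert this in \eqref{E}, and use $\beta\varphi_t(u)\ge-\omega a$ and $E(T)\to\ell^2/(2\delta)$. This yields
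\[
\frac{\gamma\delta-1}{2\delta^2}\|u(T)\|^2\le\Lambda\beta(T)\psi(u(T))+o(1).
\]
By \eqref{window}, $\int_{T-1}^T\|u\|^2\to0$. Since $\dot u$ is bounded, $u(T)\to0$.
\end{proof}

\begin{corollary}\label{power}
Let $\beta(t)=t^{r_1}$ and $\eps(t)=c/t^{r_2}$, where $r_1\ge0$, $r_2>0$, $c>0$ and $t_0\ge\delta r_1$.
\begin{enumerate}
\item[\rm(i)] If $\gamma\delta>1$ and $r_2\le r_1+1$, or if $\gamma\delta=1$ and $r_2<r_1$, then every primal trajectory of \eqref{sys} converges strongly to $\operatorname{proj}_S0$.
\item[\rm(ii)] If $r_2>r_1+1$ and $S$ is not a singleton, then some primal trajectory eventually stays at a positive distance from $\operatorname{proj}_S0$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\sigma=(r_1+r_2)/t$ and $\dot a/a=(r_1-r_2)/t$. If $r_2<r_1+1$, then $a/\Gamma\asymp1/t$, so (H1) holds. If $r_2<r_1$, the extra condition in Theorem \ref{main}(b) holds as well. If $r_2=r_1+1$, then (H2) holds with $k=r_2/c$. This proves (i). Part (ii) follows from Proposition \ref{nec}.
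\end{proof}

\begin{remark}
For these parameters, \eqref{old} means $1<r_2<r_1$. Thus Corollary \ref{power} removes the ball condition on the whole power-type range of \cite[Theorem 5.1]{SZT}. For $\gamma\delta>1$ it also extends that range as far as possible. Theorem \ref{main} applies as well to $\beta=e^{r_1t}$ and $\eps=ce^{-r_2t}$ whenever $0<r_2<r_1\le1/\delta\le\gamma$.
\end{remark}

When $K$ has closed range, for instance when there are finitely many constraints, (H1) and (H2) are not needed. The next result is a counterpart for system \eqref{sys} of the finite-dimensional theorem of Li and Xiao \cite{LX}, and it uses the same choice of multiplier.

\begin{theorem}\label{closed}
Suppose that $K$ has closed range, $\gamma\delta>1$, $\int_{t_0}^{+\infty}\beta\eps=+\infty$, and
\begin{equation}\label{nodrop}
\max_{t_0\le s\le t}a(s)=\mathcal O(1+a(t)).
\end{equation}
Then every solution of \eqref{sys} satisfies $z(t)\to\bar z$ strongly. Moreover:
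\begin{enumerate}
\item[\rm(i)] If $\beta\eps\to+\infty$, then $\mathcal L(z(t),\bar\lambda)-\mathcal L(\bar z,\bar\lambda)$, $|\varPhi(z(t))-\varPhi(\bar z)|$ and $\|Kz(t)-b\|$ are $o(\eps(t))$.
\item[\rm(ii)] If $\beta\eps$ is bounded, then $\lambda(t)$ converges strongly to the multiplier nearest to $\lambda(t_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The multipliers form a translate of $\ker K^\top$, and $\psi$ does not depend on which one is used. Let $\bar\lambda$ be the one nearest to $\lambda(t_0)$. Then $\mu(t)\in\operatorname{ran}K$ for all $t$. Let $K^\dagger$ be the Moore--Penrose inverse, which is bounded, and let $P=I-K^\dagger K$ be the projection onto $\ker K$. Set
\[
J_1=\ip{Pu}{\dot u}+\frac\gamma2\|Pu\|^2,\qquad J_2=\frac1\beta\ip{\dot u}{K^\dagger\mu}.
\]
Fix $\eta>0$ and take $t$ so large that \eqref{Pi} holds, $2\tau_\eta\eps\le1$ and $\eps\le\eta$. The constants $C$ and $c_i$ below do not depend on $\eta$.

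Since $\nabla\psi$ is Lipschitz and $\psi(0)=\min\psi=0$, we have $\varphi_t(v)\le C\|v\|^2+\eps^2$ and $\|\nabla\psi\|^2\le C\psi$. Convexity gives $\ip{\nabla\varphi_t(u)}{Pu}\ge\varphi_t(u)-\varphi_t(K^\dagger Ku)$. Hence
\[
\dot J_1=\|P\dot u\|^2-\beta\ip{\nabla\varphi_t(u)}{Pu}\le\|\dot u\|^2-\Pi+C\beta\|Ku\|^2+2\eta a .
\]
Since $\beta\ge\beta(t_0)$, \eqref{Pi} gives $\|\nabla\varphi_t(u)\|^2+\|Ku\|^2\le C(\Pi+\eta a)$. Using $KK^\dagger\mu=\mu$, we obtain
\begin{align*}
\dot J_2&=-\|\mu\|^2-\Big\langle\nabla\varphi_t(u)+\frac{\gamma+\dot\beta/\beta}{\beta}\dot u,K^\dagger\mu\Big\rangle+\ip{\dot u}{K^\dagger K(u+\delta\dot u)}\\
&\le-\tfrac12\|\mu\|^2+C(\|\dot u\|^2+\Pi+\eta a).
\end{align*}
As $\gamma\delta>1$, $E_\eta$ is comparable to $\Pi+\|u\|^2+\|\dot u\|^2+\|\mu\|^2$. Choose $c_3>0$ small, and then $c_4>0$ much smaller. Then $U=E_\eta+c_3J_1+c_4J_2$ lies between $\frac12E_\eta$ and $2E_\eta$, and by \eqref{dEeta},
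\[
\dot U\le4\tau_\eta|\dot\eps|U-c_5(\Pi+\|\dot u\|^2+\|\mu\|^2)+C\eta a .
\]
Because $\|u\|^2\le4\Pi/a$, the function $\tilde U=e^{4\tau_\eta\eps}U\in[U,e^2U]$ satisfies
\[
\frac{d\tilde U}{dt}\le\frac{c_6a}{1+a}\big(C\eta(1+a)-\tilde U\big).
\]
By Lemma \ref{par}(i), $\tilde U(t)\le o(1)+C\eta\max_{[t_0,t]}(1+a)$. Since $\eta$ is arbitrary, \eqref{nodrop} and \eqref{Pi} give
\[
\beta\psi(u)+(1+a)\|u\|^2+\|\mu\|^2=o(1+a).
\]
This proves $u\to0$ and (ii). If $a\to+\infty$, then $\psi(u)=o(\eps)$. Moreover, \eqref{xi}, Lemma \ref{avg} and \eqref{nodrop} give $\beta\|Ku\|=\mathcal O(\sqrt{1+a})=o(a)$. Together with \eqref{obj}, this proves (i).
\end{proof}

\begin{remark}
Condition \eqref{nodrop} holds if $\beta\eps$ is bounded or nondecreasing. For $\beta=t^{r_1}$ and $\eps=c/t^{r_2}$ with $1<r_2<r_1$, the bound on the primal-dual gap in \cite[Section 4]{SZT} is $\mathcal O(t^{1-r_2})$. For closed range and $\gamma\delta>1$, Theorem \ref{closed} improves it to $o(t^{-r_2})$.
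\end{remark}

\section{Counterexamples}

In both examples, $\gamma$ and $\delta$ are arbitrary positive numbers with $\gamma\delta\ge1$. The first shows that \eqref{standing} and \eqref{old} do not imply boundedness of the primal trajectory, even in finite dimension. It also shows that \eqref{nodrop} cannot be omitted from Theorem \ref{closed}.

\begin{example}\label{ex1}
Let $\mathcal X=\mathcal Y=\mathcal Z=\mathbb R$, $f(x)=\frac12\max\{1-x,0\}^2$, $g=0$, $A=0$, $B=1$ and $b=0$. Take $\beta=t^7$ and $t_0=\max\{2,7\delta\}$, and fix any initial data. Then
\[
\ddot x+\gamma\dot x+\beta\,(f'(x)+\eps x)=0 .
\]
Put $G=\frac12\dot x^2+\beta f(x)$, $T_1=t_0$, $T_{j+1}=T_j^3$ and $\eps_j=T_j^{-2}$. We build $\eps$ from plateaus of heights $\eps_j$, starting with $\eps=\eps_1$.

Suppose that the $j$th plateau has begun by time $T_j$, and continue it provisionally over $[T_j,T_j+1]$. We claim that $G\ge2cT_j^3$ at some point of this interval, where $c>0$ depends only on $\gamma$. If $x\le1-\eps_j/4$ somewhere, then $G\ge T_j^3/32$ there. Otherwise $\ddot x+\gamma\dot x\le-\beta\eps_j/2$ throughout, and integration gives $(2+\gamma)\max|\dot x|\ge T_j^5/2$. This proves the claim.

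Starting at such a point, lower $\eps$ smoothly to $\eps_{j+1}$, finishing at a time $s_j\le T_j+2$. On compact intervals, $\dot G$ is bounded uniformly over all choices $0\le\eps\le1$. So we can make the transition short enough that $G(s_j)\ge cT_j^3$.

The resulting function satisfies $\int\eps\le\sum_j\eps_j(T_j+2)<+\infty$, and $\beta\eps\ge T_j^7\eps_{j+1}=T_j$ on $[T_j,T_{j+1}]$. Thus \eqref{standing} and \eqref{old} hold.

Suppose that $x$ is bounded. On $I_j=[s_j,s_j+1]$ we have $\beta\eps\le CT_j$, and so
\[
|\dot G|=|-\gamma\dot x^2+\dot\beta f(x)-\beta\eps x\dot x|\le C(G+T_j^2).
\]
Hence $Q_j:=\max_{I_j}(G+T_j^2)^{1/2}$ satisfies $Q_j^2\le C\int_{I_j}(G+T_j^2)$. Since $f'\le0$,
\[
\int_{I_j}\beta|f'(x)|=\int_{I_j}(\ddot x+\gamma\dot x+\beta\eps x)\le CQ_j .
\]
It follows that $\int_{I_j}\beta f(x)\le CQ_j$ and $\int_{I_j}|\ddot x|\le CQ_j$. Integration by parts then gives $\int_{I_j}\dot x^2\le CQ_j$. Therefore $Q_j^2\le C(Q_j+T_j^2)$, so $Q_j=\mathcal O(T_j)$. This contradicts $Q_j^2\ge cT_j^3$. Hence $x$ is unbounded.
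\end{example}

The second example shows that Theorem \ref{closed} is false without the closed range assumption. General operators therefore require more of the parameters than finite-dimensional ones do.

\begin{example}\label{ex2}
Let $\mathcal X=\mathcal Z=\ell^2$, $\mathcal Y=\{0\}$, $f=g=0$ and $\beta\equiv1$. Let $A=\operatorname{diag}(\alpha_j)$, with $\alpha_j\in(0,1)$ to be chosen, and let $b=A\bar x$ with $\bar x=(2^{-j})_{j\ge1}$. Then $\bar x$ is the only solution and $0$ is a multiplier. Take zero initial data. The coordinates $u_j=x_j-2^{-j}$ and $v_j=\alpha_j\lambda_j$ obey the decoupled linear systems
\begin{equation}\label{mode}
\ddot u_j+\gamma\dot u_j+v_j+\alpha_j^2u_j+\eps(u_j+2^{-j})=0,\qquad\dot v_j=\alpha_j^2(u_j+\delta\dot u_j).
\end{equation}
For constant $\eps=\eps_j>0$, the characteristic polynomial is
\[
r^3+\gamma r^2+\big(\eps_j+(1+\delta)\alpha_j^2\big)r+\alpha_j^2 .
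\]
It is stable by the Routh--Hurwitz criterion, because $\gamma\delta\ge1$. So $(u_j,\dot u_j,v_j)$ tends to $e_j=(0,0,-2^{-j}\eps_j)$, whatever $\alpha_j>0$ is.

Start with $\eps(t_0)=\eps_1=1$, and suppose that $\eps$ has been defined up to a time at which it has reached the value $\eps_j$. If $\alpha_j$ and $\eps$ are replaced by $0$, the solution of \eqref{mode} starting from $e_j$ satisfies $\ddot u_j+\gamma\dot u_j=2^{-j}\eps_j$. Thus $u_j>j+1$ after some time $l_j$.

By continuous dependence, we can fix $\alpha_j\in(0,1)$ and $\eta_j>0$ with the following property. If the state at a time $s$ is within $\eta_j$ of $e_j$, and if $\int_s^{s+l_j}\eps\le\eta_j$, then $u_j(s+l_j)>j$.

Keep $\eps=\eps_j$ for a duration of at least $1/\eps_j$, and until a time $s$ at which the $j$th state is within $\eta_j$ of $e_j$. Then lower $\eps$ smoothly to a value $\eps_{j+1}\in(0,\eps_j/2]$, so quickly and so far that $\int_s^{s+l_j}\eps\le\eta_j$. Continue the construction from time $s+l_j$.

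The resulting parameters satisfy \eqref{standing}, \eqref{nodrop} and $\int\beta\eps=+\infty$, but $x(t)$ is unbounded.
\end{example}

\section{Conclusions}

For system \eqref{sys}, regularizing the primal variables alone is enough to make the whole primal trajectory converge strongly to the minimal norm solution, for every bounded constraint operator, provided that the parameters vary regularly. For power-type parameters and $\gamma\delta>1$, the exact threshold is $r_2=r_1+1$. Without regularity, $\int\beta\eps=+\infty$ still gives the lower limit statement, but the trajectory may be unbounded.

Several questions remain open. Conditions (H1) and (H2) are only sufficient. For example, the choice $\beta\equiv1$, $\eps=1/(t\ln t)$ is covered here only for operators with closed range. For $\gamma\delta=1$, our proof requires $\beta\eps$ to grow. Finally, we have proved convergence of the multiplier only in the setting of Theorem \ref{closed}(ii).

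\end{document}
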